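\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\eps_{\mathrm{error}}}
\newcommand{\de}{\delta_{\mathrm{error}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tY}{\widetilde Y}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\Cov}{Cov}

\title{Numerical Composition of Differential Privacy\\ in Near-Optimal Randomized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that composes the privacy curves of $k$ arbitrary differentially private (DP) algorithms, with error $\ee$ in $\eps$ and $\de$ in $\delta$, in time $\tO(k+k^{3/4}/\sqrt{\ee})$. The hidden factor is polynomial in $\log(k/(\ee\de))$ and in the range of $\eps$. Gopi, Lee and Wutschitz obtained $\tO(k^{3/2}/\ee)$, and Ghazi, Kamath, Kumar and Manurangsi obtained $\tO(k/\ee)$ for a restricted class of algorithms. We also prove a matching lower bound of $\Omega(k+k^{3/4}/\sqrt{\ee})$ evaluations of the input curves. Our algorithm replaces every privacy loss random variable, and every partial sum, by a sparse random distribution that is correct on average, so that the errors made on different algorithms cancel.
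\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy \cite{DMNS06} limits what the output of a computation can reveal about one person.

\begin{definition}[$(\eps,\delta)$-DP]
An algorithm $M$ is $(\eps,\delta)$-DP if $\Pr[M(D)\in S]\le e^\eps\Pr[M(D')\in S]+\delta$ for every event $S$ and all neighboring databases $D,D'$.
\end{definition}

An algorithm has such a guarantee for each $\eps$, and the resulting function $\delta(\eps)$ is its \emph{privacy curve}. When $k$ algorithms run on the same data, as the steps of DP-SGD do \cite{ACG16}, one needs the curve of their \emph{composition}. Advanced composition \cite{DRV10} gives an upper bound. The optimal guarantee for $k$ copies of one $(\eps,\delta)$ pair was found in \cite{KOV15}. For different pairs it is \#P-complete to compute exactly \cite{MV16}, so one asks for an approximation with error $\ee$ in $\eps$ and $\de$ in $\delta$.

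Numerical accountants \cite{MM18,KJH20,KH21} discretize the \emph{privacy loss random variables} (PRVs) \cite{DR16} of the algorithms and convolve them. Let $L$ bound the relevant range of $\eps$, as in \eqref{eq:L} below. Throughout, $\tO$ hides a fixed polynomial in $L$ and $\log(k/(\ee\de))$. The main theorem of Gopi, Lee and Wutschitz \cite[Theorem 5.5]{GLW21} gives running time
\[
\tO\big(b\sqrt k/\ee\big)
\]
when $b$ of the $k$ algorithms are distinct. For $b=k$ this is $\tO(k^{3/2}/\ee)$.

\paragraph{Evolving discretization} The best published bounds that we know are those of Ghazi, Kamath, Kumar and Manurangsi \cite{GKKM22}, who coarsen the grid as the composition proceeds. They obtain $\tO(1/\ee)$ for $b=1$ and $\tO(k/\ee)$ for $b=k$, provided that partial compositions of $j$ algorithms have privacy loss of order $\sqrt{j/k}$. Thus each distinct algorithm costs about $1/\ee$.

\paragraph{Other discretizations} Doroshenko et al.\ \cite{DGK22} round PRVs so as to preserve the mean of the likelihood ratio. Feldman and Shenfeld \cite{FS26} use this rounding for the related problem of random allocation. They prove a running time nearly linear in the inverse accuracy, and observe square-root behavior in experiments. Feng, Liu and Liu \cite{FLL24} sparsify likelihood ratios to approximate the total variation distance of product distributions. All these discretizations are deterministic. The R\'enyi accountant \cite{Mir17} is faster, but its accuracy cannot be prescribed.

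\subsection{Our Contributions}

We improve the dependence on the number of algorithms and on the accuracy together.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Suppose that we can evaluate the privacy curves of $k$ DP algorithms, $b$ of which are distinct. With probability at least $1-\de$, the privacy curve of their adaptive composition can be approximated in time
\[
\tO\left(b+\frac{b^{3/4}}{\sqrt{\ee}}\right).
\]
\end{theorem}

The approximation guarantee is that of \cite{GLW21}, and nothing is assumed about partial compositions. The cost per algorithm \emph{decreases} with $b$, and is $\tO(1)$ once $b\ge\ee^{-2}$. For example, if $b=k$ and $\ee=k^{-1/2}$, the bounds of \cite{GLW21}, of \cite{GKKM22} and of this paper are $\tO(k^2)$, $\tO(k^{3/2})$ and $\tO(k)$. The exponents are optimal.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Even for $L=4$, every randomized accountant needs $\Omega(b+b^{3/4}/\sqrt{\ee})$ evaluations of the input curves.
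\end{theorem}

The comparison with \cite{GLW21} has three qualifications. First, our algorithm is randomized, which is unavoidable (Remark~\ref{rem:det}). Second, like \cite{DGK22}, it reads the privacy curves, whereas \cite{GLW21} read the CDF of one PRV and a truncated mean. A value of the curve costs one evaluation of the CDF of each of the two PRVs, and both have closed forms in all the examples of \cite{GLW21}. Third, the dependence on $L$ is polynomial rather than linear, and the hidden polynomial has large degree. The improvement is asymptotic and concerns the usual regime of constant or polylogarithmic $L$. We make no claim about practical speed.

\paragraph{Our Techniques} A distribution with $n$ atoms can represent a PRV to accuracy about $n^{-2}$, relative to the scale of that PRV. We choose this distribution at random, with the true distribution as its expectation. If each of $k$ algorithms has a $1/k$ share of the influence on the composed curve, the errors then total $n^{-2}/\sqrt k$. Setting this equal to $\ee$ gives $kn=k^{3/4}/\sqrt{\ee}$. Unbiased summaries give a similar saving for distributed quantiles \cite{HYZ12,ACH13}, where the inputs are added. Convolving the inputs raises two new difficulties.

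The first is that influence is unequal, and depends on $\eps$ and on the other algorithms. We assign each algorithm a \emph{rank} using a few quantiles, and prove that an algorithm of rank $r$ has influence $\tO(1/r)$ at every point, even far in the tail (Lemma~\ref{lem:influence}).

The second is to convolve two $n$-atom distributions in time $\tO(n)$, with an output that is sparse, accurate to $n^{-2}$, unbiased and \emph{nonnegative}. Applying the convolution sketch of Fischer, Kirkpatrick and Nakos \cite{FKN26} at all scales gives an accurate unbiased estimate, but a signed one. We use it to reweight two independent samples of the convolution, each of which absorbs the error of the other. Splitting samples to keep a control variate unbiased is an old idea \cite{AW93}. The work here lies in keeping the weights nonnegative (Lemma~\ref{lem:transfer}).

\section{DP Preliminaries}

\begin{definition}[Privacy curve]
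For distributions $P,Q$ and $\eps\in\R$, let $\delta(P\|Q)(\eps)=\sup_S\{Q(S)-e^\eps P(S)\}$.
\end{definition}

\begin{theorem}[Composition \cite{DRS19}]
If $M_1,\dots,M_k$ have privacy curves $\delta(P_i\|Q_i)$, then their adaptive composition $M$ has privacy curve $\delta_M=\delta(\prod_iP_i\|\prod_iQ_i)$.
\end{theorem}

The input consists of oracles for curves $\delta_i=\delta(P_i\|Q_i)$, $i\le b$, multiplicities $k_i\ge1$ with sum $k$, errors $\ee,\de\in(0,1)$, and a number $L\ge0$ such that
\begin{equation}\label{eq:L}
\sum_ik_i\delta_i(L)\le\de/8,\qquad \delta_M(L)\le\de/4 .
\end{equation}
Any $L$ allowed in \cite[Theorem 5.5]{GLW21} satisfies \eqref{eq:L}. The goal is a curve $\widetilde\delta$ with
\begin{equation}\label{eq:goal}
\widetilde\delta(\eps+\ee)-\de\le\delta_M(\eps)\le\widetilde\delta(\eps-\ee)+\de\qquad\text{for all }\eps\in\R.
\end{equation}
As in earlier work, we use exact real arithmetic. An oracle call, an elementary function, a floor and a uniform random number each cost one step.

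Fix a sufficiently large absolute integer $\Lambda_0$, and put
\[
\Lambda=\Lambda_0+\Big\lceil L+\log\frac{k}{\ee\de}\Big\rceil,\quad
g=\frac1{\lceil e^\Lambda\rceil},\quad \gamma=2^{-\Lambda^2},\quad
\kappa=\Lambda^{-6},\quad \eta=\ee\Lambda^{-12}.
\]
Thus $\tO$ hides powers of $\Lambda$. We write $\negl$ for a quantity of size at most $e^{O(\Lambda)}\gamma$, and call it negligible. A \emph{grid variable} is a random variable supported on $g\Z\cap[-k\Lambda,k\Lambda]$. This grid has $e^{O(\Lambda)}$ points and is never stored.

\section{Privacy Loss Random Variables (PRVs)}

The PRVs $(X,Y)$ of $\delta(P\|Q)$ are the log-likelihood ratio $\log(dQ/dP)$ under $P$ and under $Q$, respectively. Composition adds independent PRVs, and the curve equals $\delta_Y(\eps)=\E(1-e^{\eps-Y})_+$; see \cite[Section 3]{GLW21}. We work with $X$, which satisfies $\E e^X\le1$. For any random variable $W$, define
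\begin{gather*}
F_W(x)=\Pr[W\le x],\qquad T_W(x)=\Pr[W>x],\qquad G_W(x)=\E(1-e^{W-x})_+,\\
D_W(x)=1-\E\min(e^W,e^x).
\end{gather*}
Since $\delta(P\|Q)(\eps)=1-\int\min(dQ,e^\eps dP)$, the privacy curve is $D_X$. Also
\begin{equation}\label{eq:D}
D_W(x)=1-e^x+e^xG_W(x)=1-\int_{-\infty}^xe^tT_W(t)\,dt .
\end{equation}

For a grid variable $W$, fix a median $m_W$ in its support and let $W^*$ be an independent copy. We measure errors against the functions
\[
U_W=\min(F_W,T_W),\qquad V_W(x)=|x-m_W|\,U_W(x),\qquad K_W(x)=\Cov(W,\one_{W>x}),
\]
and control tails by $\Gamma(W)=\log\E\exp((W-W^*)/\Lambda^2)\ge0$. Call $W$ \emph{regular} if $\Gamma(W)\le1$ and all its atoms have mass at least $\gamma$. The support of a regular variable has diameter $O(\Lambda^4)$.

\begin{lemma}\label{lem:facts}
The following hold for grid variables.
\begin{enumerate}
\item[(a)] $K_W(x)=\int F_W(\min(x,y))\,T_W(\max(x,y))\,dy$, and $V_W\le2K_W$.
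\item[(b)] If $S=\sum_jW_j$ with independent summands, then $\Gamma(S)=\sum_j\Gamma(W_j)$, and $K_S(x)$ is the sum of the nonnegative terms $\Cov(W_j,\one_{S>x})=\E K_{W_j}(x-(S-W_j))$.
\item[(c)] If $F_{W'}\le cF_W$ and $T_{W'}\le cT_W$, then $K_{W'}\le c^2K_W$ and $\Gamma(W')\le c^2\Gamma(W)$.
\item[(d)] If $\Gamma(W)\le1$, then $K_W\le O(\Lambda^4)\,T_W+\negl$.
\end{enumerate}
\end{lemma}

The inputs can be moved to the grid implicitly.

\begin{lemma}\label{lem:grid}
There are regular variables $A_1,\dots,A_b$ in $[-\Lambda,\Lambda]$ such that $F_{A_i}(x)$ and $\E[e^{A_i}\one_{A_i\le x}]$ can be evaluated in $O(1)$ steps. The independent sum $A_{\rm all}$ of $k_i$ copies of each $A_i$ satisfies $|D_{A_{\rm all}}-\delta_M|\le\de/5$ and $\Gamma(A_{\rm all})\le1/2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prv}.

\section{Numerical composition of privacy curves}

The basic step, \textsf{Reduce}, replaces a sum of two variables by a variable with a sparse, randomly chosen distribution. Appendix~\ref{app:reduce} constructs it. Note that $T_C$ and $G_C$ below are random functions, because they depend on the coins of the procedure.

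\begin{lemma}[\textsf{Reduce}]\label{lem:reduce}
Let $A,B$ be independent and regular, and let $1\le n\le e^\Lambda$ be an integer. Suppose that both are given as lists of atoms, or that $A$ is one of the $A_i$ and $B=0$. There is a procedure $\mathsf{Reduce}(A,B,n)$ with a success event of probability $1-\negl$. On success it takes time $\tO(n+\text{number of listed atoms})$ and returns the distribution of a variable $C$ with $\tO(n)$ atoms, all in the support of $A+B$, such that for all $x$,
\begin{align}
|T_C(x)-T_{A+B}(x)|&\le\kappa\big(\E U_A(x-B)+\E U_B(x-A)\big)\le2\kappa\,U_{A+B}(x),\label{eq:R1}\\
|G_C(x)-G_{A+B}(x)|&\le n^{-2}\big(\E V_A(x-B)+\E V_B(x-A)\big).\label{eq:R2}
\end{align}
Conditioned on success, the expected output distribution is within total variation distance $\negl$ of the distribution of $A+B$.
\end{lemma}

We choose $n$ by comparing quantiles. For $s=1,\dots,\Lambda^2$ and each sign, let
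\[
t_s^\pm(A)=\max\{t:\Pr[\pm(A-m_A)\ge t]\ge2^{-s}\}.
\]

\begin{definition}[Rank]
Consider a list of variables grouped into pairs. For each of the $2\Lambda^2$ choices of $s$ and sign, sort the variables by decreasing $t_s^\pm$, breaking ties arbitrarily. The \emph{rank} of a pair is the smallest position that either member takes in any of these orders.
\end{definition}

At most $2\Lambda^2$ pairs have any given rank. So the ranks $r_j$ of $v\le k+2$ pairs satisfy
\begin{equation}\label{eq:ranks}
\sum_jr_j^{-1}=O(\Lambda^3),\qquad\sum_jr_j^{-1/4}=O(\Lambda^2v^{3/4}).
\end{equation}

\begin{algorithm}[h]
\KwIn{Pairs of independent regular variables}
Compute the rank $r_j$ of each pair $j$\;
\For{each pair $j$, with members $A,B$ and fresh coins}{
$C_j\leftarrow\mathsf{Reduce}(A,B,\lceil\eta^{-1/2}r_j^{-1/4}\rceil)$\;}
\emph{Prune} each $C_j$: delete the atoms of mass below $\gamma$ and renormalize\;
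Return the list of pruned variables\;
\caption{\textsf{Round}}
\end{algorithm}

\begin{algorithm}[h]
\KwIn{The variables $A_i$ of Lemma~\ref{lem:grid} and their multiplicities $k_i$}
$W\leftarrow0$\;
\For{$\ell=\lfloor\log_2k\rfloor$ down to $0$}{
$\mathcal L\leftarrow\mathsf{Round}$ on the pairs $(A_i,0)$ for which bit $\ell$ of $k_i$ is $1$\;
Append two independent copies of $W$ to $\mathcal L$\;
\While{$|\mathcal L|>1$}{Pair up $\mathcal L$, adding the constant $0$ if needed, and set $\mathcal L\leftarrow\mathsf{Round}(\mathcal L)$\;}
$W\leftarrow$ the remaining element of $\mathcal L$\;}
$\widetilde X\leftarrow\min(W,c)$, for the largest $c\le\Lambda$ with $\E e^{\min(W,c)}\le1$\;
Return $\tY$, which has mass $e^t\Pr[\widetilde X=t]$ at each $t$ and its remaining mass at $+\infty$\;
\caption{\textsf{RandomCompose}}
\end{algorithm}

\section{Error analysis}

We track the error in the following form.

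\begin{definition}
Write $W\approx_{h,\xi}W'$ if $D_W(x)\le D_{W'}(x-h)+\xi e^x$ for all $x$, and the same holds with $W,W'$ exchanged.
\end{definition}

Along a chain of such relations, both parameters add. Total variation distance $\xi$ implies $\approx_{0,\xi}$. Adding a bounded independent variable $R$ to both sides preserves the relation, because $1-D_{W+R}(x)=\E[e^R(1-D_W(x-R))]$.

\begin{lemma}\label{lem:horizontal}
If grid variables satisfy $|G_W-G_{W'}|\le a\min(T_W,T_{W'})+\xi$ on $g\Z$, with $0\le a\le1/2$, then $W\approx_{2a,\xi}W'$.
\end{lemma}
\begin{proof}
Between consecutive grid points, $G_W-G_{W'}$ is affine in $e^{-x}$, and each tail is at least its value at either endpoint. So the hypothesis holds on $\R$. By \eqref{eq:D},
\[
D_W(x)-D_{W'}(x)-\xi e^x\le ae^xT_{W'}(x)\le(1-e^{-2a})e^xT_{W'}(x)\le D_{W'}(x-2a)-D_{W'}(x).
\]
The other direction is symmetric.
\end{proof}

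The next lemma is an anticoncentration bound of Littlewood--Offord type. It is relative to the tail, which will keep the dependence on $1/\de$ polylogarithmic. Say that $W$ \emph{covers} $(+,s,t)$ if, for some $c$,
\[
\Pr[W\le c]\ge1/8\qquad\text{and}\qquad\Pr[W\ge c+t]\ge2^{-s-2}.
\]
It covers $(-,s,t)$ if $-W$ covers $(+,s,t)$.

\begin{lemma}\label{lem:cover}
Let the grid variable $R$ be a sum of independent grid variables, of which $r\ge256\Lambda^2$ cover $(+,s,t)$, where $t>0$. Then the event $E=\{x-t<R\le x\}$ satisfies
\[
2^{-s}t\Pr[E]\le\frac{64}rK_R(x)+t\gamma,\qquad
2^{-s}\Pr[E]\le\frac{64\Lambda}{\sqrt r}U_R(x)+65\gamma .
\]
The same holds for $(-,s,t)$ and $E=\{x<R\le x+t\}$.
\end{lemma}
\begin{proof}
Let $W_1,\dots,W_r$ be the covering summands, with thresholds $c_j$, and let $N$ count the $j$ with $W_j\le c_j$. By Hoeffding's inequality, outside an event of probability $\gamma$ we have $|N-\E N|\le\Lambda\sqrt r$, and hence $N\ge r/16$.

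Let $R_j$ be $R$ with $W_j$ replaced by an independent copy $W_j^*$. For nondecreasing $f_j$, exchanging the two copies gives
\[
\Cov(f_j(W_j),\one_{R>x})=\E\big[(f_j(W_j^*)-f_j(W_j))\one_{R\le x<R_j}\big].
\]
The integrand is nonnegative. The indicator is $1$ if $E$ occurs, $W_j\le c_j$ and $W_j^*\ge c_j+t$. So if $f_j(c_j+t)-f_j(c_j)=\Delta$ for all $j$, then
\[
\sum_{j\le r}\Cov(f_j(W_j),\one_{R>x})\ge\Delta\,2^{-s-2}\,\E[N\one_E]\ge\Delta\,2^{-s}\frac r{64}(\Pr[E]-\gamma).
\]
For $f_j(w)=w$ we have $\Delta=t$, and the left side is at most $K_R(x)$ by Lemma~\ref{lem:facts}(b). For $f_j(w)=\one_{w>c_j}$ we have $\Delta=1$, and the left side is
\[
\E[(N-\E N)\one_{R\le x}]=-\E[(N-\E N)\one_{R>x}]\le\Lambda\sqrt r\,U_R(x)+r\gamma .
\]
For the negative sign, write the covariance as $\E[(f_j(W_j)-f_j(W_j^*))\one_{R_j\le x<R}]$ and reverse the inequalities in the definitions of $N$ and of the jump.
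\end{proof}

Consider a call to \textsf{Round} in which every \textsf{Reduce} succeeds. Let $S$ be the sum of its inputs, which we assume to be a grid variable, and let $S'=\sum_jC_j$ before pruning. Let $H_j$ be the sum in which only the first $j$ pairs have been replaced.

\begin{lemma}[Rank bounds influence]\label{lem:influence}
For all $j$, pointwise,
\begin{align*}
|T_{H_j}-T_{H_{j-1}}|&\le O(\kappa\Lambda^3r_j^{-1/2})\,U_{H_{j-1}}+\negl,\\
|G_{H_j}-G_{H_{j-1}}|&\le O(\eta\Lambda^2r_j^{-1/2})\,K_{H_{j-1}}+\negl.
\end{align*}
\end{lemma}
\begin{proof}
Put $r=r_j$ and $H=H_{j-1}=A+R$, where $A$ is either member of pair $j$. The pair is reduced with $n^{-2}\le\eta\sqrt r$. By \eqref{eq:R1} and \eqref{eq:R2}, it suffices to show
\begin{equation}\label{eq:infl}
\E U_A(x-R)\le O(\Lambda^3/\sqrt r)\,U_H(x)+\negl,\qquad
\E V_A(x-R)\le O(\Lambda^2/r)\,K_H(x)+\negl.
\end{equation}
The left sides are at most $U_H(x)$ and $2K_H(x)$, by concavity of the minimum and Lemma~\ref{lem:facts}(a,b). This settles $r\le600\Lambda^2$, so assume that $r$ is larger.

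Write $m=m_A$ and $t_s^\pm=t_s^\pm(A)$. The first $r-1$ variables in the order for $(+,s)$ precede $A$, and they lie in at least $(r-1)/2$ pairs other than pair $j$. Let $A'$ be one of them, with partner $B'$, and put $c=m_{A'}+m_{B'}$. Then $\Pr[A'+B'\le c]\ge1/4$ and $\Pr[A'+B'\ge c+t_s^+]\ge2^{-s-1}$. By \eqref{eq:R1}, reducing this pair loses at most a factor $2$ in either probability. Hence at least $(r-1)/2$ summands of $R$ cover $(+,s,t_s^+)$. The same holds for $(-,s,t_s^-)$.

Every nonzero value of $U_A$ lies in $[\gamma,1/2]$. Therefore
\[
U_A(y)\le\sum_{s=1}^{\Lambda^2}2^{1-s}\big(\one_{0\le y-m<t_s^+}+\one_{-t_s^-\le y-m<0}\big),
\]
and $V_A$ obeys this bound with each indicator multiplied by its $t_s^\pm$. Substitute $y=x-R$ and apply Lemma~\ref{lem:cover} at $x-m$ to each term. This proves \eqref{eq:infl} with $R+m$ in place of $H$. Since $m$ is a median, $F_{R+m}\le2F_H$ and $T_{R+m}\le2T_H$. Thus $U_{R+m}\le2U_H$ and $K_{R+m}\le4K_H$.
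\end{proof}

We can now show that the errors cancel.

\begin{lemma}\label{lem:round}
With probability $1-\negl$, all calls to \textsf{Reduce} in the round succeed and, on $g\Z$,
\[
|T_{S'}-T_S|\le\tfrac12U_S+\negl,\qquad|G_{S'}-G_S|\le O(\eta\Lambda^5)\,K_S+\negl .
\]
\end{lemma}
\begin{proof}
The ranks depend only on the inputs of the round. Condition on these inputs and on the success of all calls. The outputs remain independent. Both $T_{H_j}(x)$ and $G_{H_j}(x)$ are expectations of $[0,1]$-valued functions, so they are linear in the distribution of each $C_j$. By Lemma~\ref{lem:reduce}, their increments have negligible conditional means. Subtracting these means gives martingales. All increments vanish outside $[-k\Lambda,k\Lambda]$, so only $e^{O(\Lambda)}$ points $x$ matter.

Fix $x$ and put $u=U_S(x)+\xi$. Here $\xi$ is negligible, but at least $\Lambda^2$ times the sum over $j$ of the negligible bounds just mentioned and those in Lemma~\ref{lem:influence}. Stop when $|T_{H_j}(x)-T_S(x)|$ first exceeds $u/2$. Before that time, $U_{H_j}(x)\le2u$. By Lemma~\ref{lem:influence} and \eqref{eq:ranks}, the squared bounds on the increments sum to $O(\kappa^2\Lambda^9+\Lambda^{-4})u^2=O(\Lambda^{-3})u^2$. Stopping requires a martingale deviation of at least $u/4$. By Azuma's inequality this has probability $e^{-\Omega(\Lambda^3)}$. A union bound gives
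\begin{equation}\label{eq:stable}
|T_{H_j}-T_S|\le\tfrac12U_S+\negl\qquad\text{everywhere, for all }j.
\end{equation}

Next stop $G_{H_j}(x)$ when \eqref{eq:stable} first fails. Before that time, $K_{H_j}\le3K_S+\negl$ by Lemma~\ref{lem:facts}(a). The bounds on the increments therefore have Euclidean norm $O(\eta\Lambda^{7/2})K_S(x)+\negl$. A deviation of $\Lambda^{3/2}$ times this norm has probability $e^{-\Omega(\Lambda^3)}$. Another union bound finishes the proof.
\end{proof}

The output of one round may stand for many copies of its input. The errors in these copies are identical, so they need a separate argument.

\begin{lemma}\label{lem:copies}
Suppose that $S,S'$ satisfy the inequalities of Lemma~\ref{lem:round}. Let $J_i$ be the independent sum of $i$ copies of $S'$ and $q-i$ copies of $S$, where $q\le k$. If every $J_i$ is a grid variable with $\Gamma(J_i)\le1$, then $J_0\approx_{O(\eta\Lambda^9),\negl}J_q$.
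\end{lemma}
\begin{proof}
Write $J_i=S+R$ and $J_{i+1}=S'+R$. On $g\Z$,
\[
|G_{J_{i+1}}(x)-G_{J_i}(x)|\le O(\eta\Lambda^5)\,\E K_S(x-R)+\negl.
\]
The tail inequality and Lemma~\ref{lem:facts}(a) give $K_S\le4K_{S'}+\negl$. Identically distributed summands contribute equally in Lemma~\ref{lem:facts}(b), so
\[
\E K_S(x-R)\le\min\left(\frac{K_{J_i}(x)}{q-i},\ \frac{4K_{J_{i+1}}(x)}{i+1}\right)+\negl .
\]
One of the denominators is at least $q/2$. Up to negligible terms, $T_{J_i}$ and $T_{J_{i+1}}$ are within a factor $2$ of each other. Lemma~\ref{lem:facts}(d) now gives
\[
|G_{J_{i+1}}-G_{J_i}|\le O(\eta\Lambda^9/q)\min(T_{J_i},T_{J_{i+1}})+\negl.
\]
Apply Lemma~\ref{lem:horizontal} and add up the $q$ steps.
\end{proof}

Summing over the $O(\Lambda^2)$ rounds gives our main theorem. Appendix~\ref{app:main} has the details.

\begin{theorem}\label{thm:main}
Let $M$ be the adaptive composition of $k$ algorithms, of which $k_i$ have privacy curve $\delta_i$, for $i=1,\dots,b$. Let $\ee,\de\in(0,1)$ and let $L$ satisfy \eqref{eq:L}. With probability $1-2^{-\Omega(\Lambda^2)}\ge1-\de$, \textsf{RandomCompose} returns a PRV $\tY$ with $\Lambda^{O(1)}/\sqrt{\ee}$ atoms such that
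\[
\delta_{\tY}(\eps+\ee)-\de\le\delta_M(\eps)\le\delta_{\tY}(\eps-\ee)+\de\qquad\text{for all }\eps\in\R.
\]
Its running time, including oracle calls, is $\big(b+b^{3/4}/\sqrt{\ee}\big)\Lambda^{O(1)}$.
\end{theorem}

\section{Lower bound}

We encode many approximate counting problems in a single composition. Approximate counting plays a similar role in lower bounds for distributed monitoring \cite{HYZ12,WZ12}.

\begin{theorem}\label{thm:lower}
Let $b=k$, $\ee=\zeta\le1/100$, $\de=\zeta^2$ and $L=4$. Any algorithm that achieves \eqref{eq:goal} with probability at least $2/3$ on all inputs satisfying \eqref{eq:L} makes $\Omega(k+k^{3/4}/\sqrt\zeta)$ oracle calls in the worst case.
\end{theorem}

The bound for $b<k$ follows by padding with copies of the trivial curve $\delta(P\|P)$.

\begin{proof}
Divide $[1,2]$ into $n$ equal cells with midpoints $\alpha_j$. For $z\in\{0,1\}^n$, define a PRV $X_z$ through the distribution of $e^{X_z}$. It has mass $1/2$ at $1/2$. Cell $j$ contributes mass $1/(2n)$, placed at $\alpha_j$ if $z_j=0$ and split equally between the endpoints of the cell if $z_j=1$. Then $\E e^{X_z}=1$, and the privacy curve is $d_z(\eps)=\E(e^{X_z}-e^\eps)_+$. Each value of $d_z$ depends on at most one bit of $z$, and
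\[
d_z(\log\alpha_j)=d_0(\log\alpha_j)+z_j/(8n^2),\qquad d_z(0)=1/4.
\]
Privacy curves are $1$-Lipschitz, by \eqref{eq:D} and Markov's inequality. So an accountant distinguishes $k$ trivial curves from the same list with $d_0$ in one unknown position. This takes $\Omega(k)$ calls.

Now put $n=\lfloor(800\zeta\sqrt k)^{-1/2}\rfloor$. If $n=0$, the bound $\Omega(k)$ suffices. Otherwise, choose $z_1,\dots,z_k\in\{0,1\}^n$ independently and uniformly. Algorithm $i$ is active with probability $p=\zeta/k$, and announces whether it is. It has curve $d_{z_i}$ if active, and is trivial otherwise. Condition \eqref{eq:L} holds, since a loss above $2\log2$ needs three active algorithms, which has probability at most $\zeta^3/6$.

Let $\pi=p(1-p)^{k-1}\ge\zeta/(2k)$. Conditioning on the set of active algorithms gives
\[
0\le\delta_M(\eps)-\pi\sum_id_{z_i}(\eps)\le\zeta^2\qquad(\eps\ge0).
\]
As $\log\alpha_j\ge1/(4n)\ge\zeta$, a correct output satisfies
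\[
\Big|\widetilde\delta(\log\alpha_j)-\pi\sum_id_{z_i}(\log\alpha_j)\Big|\le\pi k\zeta+2\zeta^2\le5\pi k\zeta .
\]
It therefore places every column sum $\sum_iz_{ij}$ in a known interval of length $80k\zeta n^2\le\sqrt k/10$.

Suppose that the accountant makes at most $nk/2$ calls, and reveal to it the bit relevant to each call. At the end, some column has at least $k/2$ unrevealed bits, and they are still independent and uniform. Their sum takes any one value with probability at most $\min(1/2,2/\sqrt k)$. An interval of length $\sqrt k/10$ contains at most $\max(1,\sqrt k/5)$ integers. So the accountant succeeds with probability at most $1/2$. Finally, $nk=\Omega(k^{3/4}/\sqrt\zeta)$.
\end{proof}

\begin{remark}\label{rem:det}
Randomness is needed in Theorem~\ref{thm:main}. With $n=\lfloor(400\zeta)^{-1/2}\rfloor$, the intervals above have length at most $k/5$, while $k/2$ unread bits can change a column sum by $k/2$. So a deterministic accountant needs $\Omega(k/\sqrt\zeta)$ calls.
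\end{remark}

\begin{remark}
For $k$ above an absolute constant, the lower bound holds even if a call may ask any yes/no question about one input algorithm. Access to CDFs or moments, at polylogarithmic precision, therefore cannot improve the exponents. The proof of $\Omega(k)$ is unchanged. For the second term, fix the coins and allow $nk/4$ questions. Given the answers, the rows $z_i$ are independent, and with probability at least $0.9$ their total entropy is at least $nk/2$ bits. The entropies of the bits of some column then sum to at least $k/2$. The entropy of a bit is at most twice its standard deviation, so this column sum has variance at least $k/16$. By the Berry--Esseen theorem, it lies in the given interval with probability at most $1/2$. The success probability is thus at most $0.6$.
\end{remark}

\appendix

\section{Privacy Loss Random Variables}\label{app:prv}

\begin{proof}[Proof of Lemma~\ref{lem:facts}]
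(a) The formula is Hoeffding's covariance identity: integrate $\Cov(\one_{W>y},\one_{W>x})$ over $y$. For $y$ between $m_W$ and $x$, the integrand is at least $U_W(x)/2$.

(b) Use independence for $\Gamma$. For $K$, use linearity of covariance and condition on $S-W_j$.

(c) The claim for $K$ follows from (a). With $\lambda=\Lambda^{-2}$,
\[
e^{\Gamma(W)}-1=\E\cosh(\lambda(W-W^*))-1=2\lambda^2\iint_{s<t}\cosh(\lambda(t-s))F_W(s)T_W(t)\,ds\,dt.
\]
Necessarily $c\ge1$, so $e^{\Gamma(W')}-1\le c^2(e^{\Gamma(W)}-1)\le e^{c^2\Gamma(W)}-1$.

(d) Jensen's inequality gives $\E e^{\lambda(W-\E W)}\le e^{\Gamma(W)}\le e$. If $T_W(x)\ge\gamma$, a second application gives
\[
K_W(x)/T_W(x)=\E[W-\E W\mid W>x]\le\lambda^{-1}\log(e/\gamma)=O(\Lambda^4).
\]
Otherwise $K_W(x)\le2k\Lambda\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Clamp the PRV $X_i$ to $[-\Lambda,\Lambda]$. Round the result randomly to a neighboring grid point, preserving the expectation of its exponential, as in \cite{DGK22}. Finally, with probability $\gamma(2\Lambda/g+1)=\negl$, replace it by a uniform point of $g\Z\cap[-\Lambda,\Lambda]$. This defines $A_i$, whose atoms have mass at least $\gamma$.

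Let $\Phi(y)=\E(y-e^{X_i})_+=\delta_i(\log y)-1+y$. For $y\in[e^{-\Lambda},e^\Lambda]$, clamping changes this function to $\Phi(y)-\Phi(e^{-\Lambda})$. Rounding replaces it by its linear interpolant $\Psi$ at the exponentials of the grid points. The two required quantities for the rounded variable are then $\Psi'(e^x)$ and $e^x\Psi'(e^x)-\Psi(e^x)$. Here $\Psi'$ is the right derivative, which is $0$ below $e^{-\Lambda}$ and $1$ from $e^\Lambda$ on. The uniform part has a closed form.

In the rest of the proof, sums and products run over all $k$ algorithms. The construction couples $A_i$ with $X_i$ so that $\beta_i=\E|e^{A_i}-e^{X_i}|\le\delta_i(\Lambda)+O(e^{-\Lambda})$. By \eqref{eq:L}, $\sum\beta_i\le\de/6$. Let $X=\sum X_i$. Since $\E e^{X_i}\le1$,
\[
|D_{A_{\rm all}}-\delta_M|\le\E|e^{A_{\rm all}}-e^X|\le\prod(1+\beta_i)-1\le\de/5 .
\]
Next, $\prod\E e^{X_i/2}\ge e^{-\Lambda/2}\E\min(e^X,e^\Lambda)\ge\frac34e^{-\Lambda/2}$ by \eqref{eq:L}. Hence
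\[
\sum\E(e^{X_i/2}-1)^2\le2\sum(1-\E e^{X_i/2})\le-2\sum\log\E e^{X_i/2}\le\Lambda+1.
\]
As $\min(|x|,\Lambda)\le3\Lambda|e^{x/2}-1|$, we get $\sum\E A_i^2=O(\Lambda^3)$. Using $\cosh t\le1+t^2$ for $|t|\le1$, we conclude that $\Gamma(A_{\rm all})\le2\Lambda^{-4}\sum\E A_i^2\le1/2$.
\end{proof}

\section{Unbiased sparse convolution}\label{app:reduce}

Here we prove Lemma~\ref{lem:reduce}. We identify variables with their distributions. We write $[t]$ for a unit mass at $t$, and $\|\sigma\|$ for the total variation norm of a signed measure. The definitions of $F,T,G$ extend linearly to signed measures.

We also view measures on the likelihood ratio axis $u=e^t$, and put $\Phi_\sigma(y)=\int(y-u)_+\,d\sigma$. Then $G_\sigma(x)=e^{-x}\Phi_\sigma(e^x)$. Call $\sigma$ \emph{balanced} if $\int d\sigma=\int u\,d\sigma=0$. In that case $T_\sigma$ and $G_\sigma$ vanish outside the convex hull of its support.

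The main work is the following special case.

\begin{lemma}\label{lem:core}
Let $A,B$ be listed distributions on $g\Z\cap[0,1]$ with atoms of mass at least $\gamma$, and let $1\le n\le e^\Lambda$. Put $\nu=A*B$ and $d=\E|A-m_A|+\E|B-m_B|$. There is a procedure with a success event of probability at least $1-\gamma$. On success it takes time $\tO(n+\text{number of input atoms})$ and returns a distribution $C$ on $\tO(n)$ points of the support of $\nu$, such that $C-\nu$ is balanced and $|G_{C-\nu}|\le d/n^2$. Moreover, $\|\E[C\mid\text{success}]-\nu\|\le\gamma$.
\end{lemma}

If $d=0$, return $\nu$. Otherwise put $\rho=d/(20n^2)$. Since $d\ge g\gamma$, we have $\rho\ge e^{-O(\Lambda^2)}$. Let $N$ be a sufficiently large constant multiple of $n$. Below, \emph{fast} means within the time bound of Lemma~\ref{lem:core}.

Split $A$ into $O(\Lambda)$ \emph{shells}: the atom at $m_A$, and the restrictions to the sets $\{t:\pm(t-m_A)\in[2^jg,2^{j+1}g)\}$. Split $B$ likewise. For a shell of $A$ and a shell of $B$, let $p$ be the product of their masses and $w$ the sum of the diameters of their supports. The diameter of a shell is at most its distance from the median, so
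\begin{equation}\label{eq:shell}
\sum_{\text{pairs of shells}}pw\le d.
\end{equation}
A pair with $w=0$ contributes a single atom to $\nu$, and both estimators below keep this atom exactly.

\subsection{An accurate signed estimate}

\begin{lemma}\label{lem:signed}
There is a fast construction of a random signed measure $Z$, represented so that $\Phi_Z$ can be evaluated in time $\tO(1)$, with $\E Z=\nu$. Always, $Z-\nu$ is balanced, $Z$ is supported on $t\in[-1,4]$, and $\|Z\|\le e^{O(\Lambda)}$. With probability $1-e^{-\Omega(\Lambda^3)}$, $|\Phi_{Z-\nu}|\le\rho/120$ everywhere.
\end{lemma}
\begin{proof}
We start with the sketch of \cite[Section 4.1]{FKN26}, in a weighted form that we prove for completeness. Let $c$ be the convolution of two listed nonnegative vectors, indexed by $\{0,\dots,Q\}$ with $2\le Q\le e^{O(\Lambda)}$. Draw $\Lambda^3$ primes independently from the first $\lceil4N\log_2Q\rceil$ primes, and independently draw $\omega$ uniformly from the complex unit circle. For an index $z$, let $P(z)$ be a drawn prime $P$ that minimizes $\sum_{z'\equiv z\ (P)}c(z')$, and set
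\[
\hat c(z)=\operatorname{Re}\sum_{z'\equiv z\ (P(z))}c(z')\,\omega^{z'-z}.
\]
Two cyclic FFT convolutions per prime give all these sums. Averaging over $\omega$ shows that $\E\hat c(z)=c(z)$. A nonzero difference $z'-z$ has at most $\log_2Q$ prime factors. So for one prime, the other indices congruent to $z$ have expected mass at most $\|c\|/(4N)$. By Markov's inequality and a union bound, $|\hat c(z)-c(z)|\le\|c\|/N$ for all $z$, except with probability $e^{-\Omega(\Lambda^3)}$. Always, $|\hat c(z)|\le\|c\|$.

Now fix shells $\alpha_0,\beta_0$ with $w>0$. Put $h_\ell=2^\ell g$, and define the balanced measure
\[
\tau_\ell=\frac{e^{h_\ell}[-h_\ell]+[h_\ell]}{1+e^{h_\ell}}-[0].
\]
Let $\alpha_{\ell+1}=\alpha_\ell+\tau_\ell*\alpha_\ell^{\rm odd}$, where $\alpha_\ell^{\rm odd}$ is the restriction to odd multiples of $h_\ell$. Thus $\alpha_\ell$ spreads each atom of $\alpha_0$ over its two neighbors in $h_\ell\Z$. Define $\beta_\ell$ likewise. Let $\ell_0\ge0$ be least with $h_{\ell_0}\ge w/N$. Telescoping gives
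\[
\alpha_0*\beta_0=\alpha_{\ell_0}*\beta_{\ell_0}-\sum_{\ell<\ell_0}\tau_\ell*\big(\alpha_\ell^{\rm odd}*\beta_\ell+\alpha_{\ell+1}*\beta_\ell^{\rm odd}\big).
\]
Compute the first term by an FFT of length $O(N)$. Replace each convolution in parentheses by its sketch on $h_\ell\Z\cap[0,3]$. Let $Z$ be the sum of the results over all pairs of shells.

The function $\Phi_{\tau_\ell*[z]}$ has height $O(h_\ell)$ and is supported on $[e^{z-h_\ell},e^{z+h_\ell}]$. So a value of $\Phi_Z$ needs prefix sums of the FFT output and $O(1)$ sketch entries per level and pair of shells. The error for one pair is $O(\sum_{\ell<\ell_0}h_\ell p/N)=O(pw/N^2)$. By \eqref{eq:shell}, the total is $O(d/N^2)\le\rho/120$.
\end{proof}

\subsection{A rough nonnegative estimate}

A \emph{test function} is $\phi(u)=\max(0,\min(\ell_1(u),\ell_2(u)))$, where $\ell_1,\ell_2$ are affine with slopes in $[-1,1]$ and intercepts in $[-8,8]$. It is $1$-Lipschitz and concave on its support. The jumps of its slope have total size at most $4$.

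\begin{lemma}\label{lem:sample}
There is a random nonnegative measure $\mu$ on $\tO(n)$ points of the support of $\nu$, with $\E\mu=\nu$ and $\|\mu\|\le5$. With probability $1-e^{-\Omega(\Lambda^3)}$, its construction is fast and every test function satisfies
\begin{equation}\label{eq:sample}
\Big|\int\phi\,d(\mu-\nu)\Big|\le\frac1{30}\Big(\int\phi\,d\nu+\rho\Big).
\end{equation}
\end{lemma}
\begin{proof}
Fix a pair of shells with $w>0$. Cut the $t$-axis into cells $[ih,(i+1)h)$, where $h=w/N$. Split each shell into $O(\Lambda^2)$ classes of cells, so that the nonzero cell masses in a class are within a factor $2$. Fix one class from each shell, with cell masses $a_i$ and $a_i'$. Let $p'\le p$ be the product of their total masses.

\emph{Stratum} $j$ consists of the pairs of atoms whose cell indices sum to $j$. Its mass is $\pi_j=\sum_ia_ia_{j-i}'$, and its set of \emph{witnesses} is $\mathcal W_j=\{i:a_ia'_{j-i}>0\}$. FFTs of length $O(N)$ give all $\pi_j$ and $|\mathcal W_j|$. A stratum is \emph{light} if $0<\pi_j\le p'/N$, and \emph{heavy} if $\pi_j>p'/N$. One \emph{trial} does the following, independently for each pair of classes.
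\begin{enumerate}
\item For each light $j$, choose a uniform witness $i$. Draw an atom from each of the cells $i$ and $j-i$, in proportion to mass. At their sum, put mass $|\mathcal W_j|a_ia'_{j-i}$, which is at most $4\pi_j$.
\item Draw $N$ independent pairs of atoms in proportion to mass. For each pair that lies in a heavy stratum, put mass $p'/N$ at its sum.
\end{enumerate}
A trial has expectation $\nu$ and mass at most $5$. Let $\mu$ be the average of $\Lambda^3$ independent trials.

Witnesses are found for all $j$ at once by isolation \cite{Sei95}. For each of $O(\log N)$ dyadic rates, keep each index $i$ independently at that rate. Two FFTs give the number and the sum of the surviving witnesses of each $j$. The first time that exactly one survives, record it. It is uniform by symmetry. One pass over the rates succeeds for a given $j$ with constant probability. So $\Lambda^3$ passes suffice, except with probability $e^{-\Omega(\Lambda^3)}$. The witnesses of different strata may be dependent.

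Fix $\phi$ and put $\beta=\int\phi\,d\nu+\rho$. The sums from stratum $j$ lie in the interval $[e^{jh},e^{(j+2)h}]$ of the $u$-axis, which has length $\Theta(h)$. Suppose that this interval lies in the support of $\phi$, at a distance of at least its own length from each end. Then $\max\phi\le2\min\phi$ on it, by concavity. Only $O(1)$ other intervals meet the support, and $\phi=O(h)$ on them. So the whole of step 1, for one pair of classes, contributes at most $8\int\phi\,d\nu+O(hp'/N)$ to the integral of $\phi$.

One draw in step 2 contributes at most $(p'/N)(\min\phi+O(h))\le\int\phi\,d\nu+O(hp'/N)$, where the minimum is over its heavy stratum. Moreover $hp'/N\le d/N^2\le\rho$. Hence $\int\phi\,d\mu$ is a sum of independent nonnegative terms of size $O(\beta/\Lambda^3)$, with total mean at most $\beta$. By Bernstein's inequality, it deviates from its mean by more than $\beta/60$ with probability $e^{-\Omega(\Lambda^3)}$.

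On $[1,e^2]$, the test functions have a uniform $(\rho/10^4)$-net of size $O(\rho^{-4})=e^{O(\Lambda^2)}$. A union bound over this net, together with $\|\mu\|\le5$, proves \eqref{eq:sample}.
\end{proof}

\subsection{Correcting the weights}

The \emph{spread} of a nonnegative measure is the common value of $\int(y-u)_+$ and $\int(u-y)_+$ when $y$ is its mean. By monotonicity, the spread lies between these two integrals for every $y$.

\begin{lemma}\label{lem:transfer}
Let $\mu$ be a listed nonnegative measure on $u\in[1,e^2]$ with spread above $2\rho$. There is a linear map $\Pi_\mu$, from signed measures on $u\in[e^{-1},e^4]$ to signed measures on the support of $\mu$, such that $\sigma-\Pi_\mu\sigma$ is balanced and $\|\Pi_\mu\sigma\|=O(\|\sigma\|\|\mu\|/\rho)$. If
\begin{equation}\label{eq:small}
\Big|\int\phi\,d\sigma\Big|\le\theta\Big(\int\phi\,d\mu+\rho\Big)\quad\text{for all test functions }\phi,\text{ where }\theta=\tfrac1{12},
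\end{equation}
then $|\Pi_\mu\sigma|\le\mu$ and $|\Phi_{\sigma-\Pi_\mu\sigma}|\le3\rho$ on $[1,e^2]$. The map is computed in time nearly linear in the number of atoms of $\mu$, from $\int d\sigma$, $\int u\,d\sigma$ and at most that many values of $\Phi_\sigma$.
\end{lemma}
\begin{proof}
\emph{Blocks.} We cut $\mu$ from left to right into blocks $\mu_1,\dots,\mu_v$, splitting atoms if necessary. Block $j$ has mass $q_j$ and mean $y_j$, and we will ensure that
\begin{equation}\label{eq:blocks}
\operatorname{spread}(\mu_j)\le2\rho,\qquad q_j|y_j-y_{j\pm1}|\ge\rho\quad\text{for each neighbor that exists}.
\end{equation}
To form a block, find the $y$ at which the unused mass has $\int(y-u)_+=\rho$. Then take unused mass from the left until the part taken has $\int(u-y)_+=\rho$. This block has mean $y$ and spread $\rho$.

If the mass runs out first, the remainder has spread at most $\rho$. Let $q'$ and $y'$ be its mass and mean, and let $y''$ be the mean of the previous block. If $q'(y'-y'')>\rho$, make the remainder a block. Otherwise merge it into the previous block, whose spread then lies in $[\rho,2\rho]$.

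A block of spread at least $\rho$ satisfies the second part of \eqref{eq:blocks}, since its support lies between the means of its neighbors. So \eqref{eq:blocks} holds, and $v\ge2$ by the hypothesis on $\mu$. Every block but the last contains two distinct points. Hence $v$ is at most the number of atoms, and the sweep takes linear time after sorting.

\emph{The map.} Let $f$ be the continuous piecewise linear function with breakpoints $y_j$ such that
\[
f(y)=0\ \ (y\le y_1),\qquad f(y_j)=\Phi_\sigma(y_j)\ \ (1<j<v),\qquad f(y)=\int(y-u)\,d\sigma\ \ (y\ge y_v).
\]
Let $c_j$ be the jump of its slope at $y_j$, and define $\Pi_\mu\sigma=\sum_j(c_j/q_j)\mu_j$. This is linear in $\sigma$. Since $f(y)=\sum_jc_j(y-y_j)_+$, taking $y$ large shows that $\sigma-\Pi_\mu\sigma$ is balanced. Let $\Delta_j\ge\rho/q_j$ be the distance from $y_j$ to the nearest other breakpoint. Then $|c_j|=O(\|\sigma\|/\Delta_j)$, which gives the norm bound.

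\emph{Size of the weights.} Assume \eqref{eq:small}. At the breakpoints, $\Phi_\sigma-f$ vanishes except at $y_1$ and $y_v$, where it equals $\int(y_1-u)_+d\sigma$ and $\int(u-y_v)_+d\sigma$. By \eqref{eq:blocks}, these two end errors have size at most $3\theta\rho$.

For $1<j<v$, let $\psi_j$ be the hat function on $[y_{j-1},y_{j+1}]$ with value $1$ at $y_j$. The linear interpolant of $\Phi_\sigma$ has slope jump $\int\psi_j\,d\sigma$ at $y_j$. Now $\Delta_j\psi_j$ is a test function. Its $\mu$-integral is at most $\Delta_jq_j+4\rho$, as each neighboring block contributes at most its spread. Including the end errors,
\[
|c_j|\le\theta(q_j+5\rho/\Delta_j)+6\theta\rho/\Delta_j\le12\theta q_j=q_j.
\]
For $j=1$ we have $c_1=f(y_2)/\Delta_1$ and $\Phi_\mu(y_2)\le q_1\Delta_1+2\rho$. Thus $|c_1|\le\theta(q_1+6\rho/\Delta_1)\le q_1$. The case $j=v$ is the mirror image, with test function $(u-y_{v-1})_+$. Hence $|\Pi_\mu\sigma|\le\mu$.

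\emph{Accuracy.} At $y\in[y_j,y_{j+1}]$, the difference between $\Phi_\sigma$ and its chord is, up to sign, the $\sigma$-integral of a $1$-Lipschitz tent supported on $[y_j,y_{j+1}]$. This tent has $\mu$-integral at most $4\rho$. Including the end errors, $|\Phi_\sigma-f|\le8\theta\rho$ there. On the rest of $[1,e^2]$, the bound $3\theta\rho$ follows as for the end errors.

Finally, $\Phi_{\mu_j}(y)-q_j(y-y_j)_+$ lies in $[0,2\rho]$ and vanishes outside the interior of the convex hull of block $j$. These interiors are disjoint, so $|\Phi_{\Pi_\mu\sigma}-f|\le2\rho$. The total is at most $3\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Independently, draw $Z$ from Lemma~\ref{lem:signed} and $\mu,\mu'$ from Lemma~\ref{lem:sample}. Set $\Pi_\mu=0$ if $\mu$ has spread at most $2\rho$, and likewise for $\mu'$. Return
\[
C=\tfrac12\big(\mu-\Pi_\mu(\mu'-Z)\big)+\tfrac12\big(\mu'-\Pi_{\mu'}(\mu-Z)\big).
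\]
Given $\mu$, the measure $\mu'-Z$ has expectation zero, and symmetrically for $\mu-Z$. By linearity, $\E C=\nu$. Always, $\|C\|\le e^{O(\Lambda^2)}$. Success means that the high-probability conclusions hold for $Z$, $\mu$ and $\mu'$. It fails with probability $e^{-\Omega(\Lambda^3)}$, so conditioning on success moves $\E C$ by at most $\gamma$.

Assume success. For any $y$, conditioning on $B$ and using the optimality of the median gives $\E|e^{A+B}-y|\ge\E|A-m_A|$. The same holds with $A,B$ exchanged. So $\nu$ has spread at least $d/4\ge5\rho$. Apply \eqref{eq:sample} to $(y-u)_+$ and $(u-y)_+$ at the mean $y$ of $\nu$. This shows that $\mu$ and $\mu'$ have spread above $2\rho$.

A test function is an affine function plus a combination of functions $(y-u)_+$ with total weight at most $4$. As $Z-\nu$ is balanced, $|\int\phi\,d(Z-\nu)|\le\rho/30$. By \eqref{eq:sample},
\[
\Big|\int\phi\,d(\mu'-Z)\Big|\le\frac2{30}\Big(\int\phi\,d\nu+\rho\Big)\le\frac2{29}\Big(\int\phi\,d\mu+\rho\Big).
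\]
Thus \eqref{eq:small} holds for $\mu$ and $\sigma=\mu'-Z$, and likewise for $\mu'$ and $\sigma'=\mu-Z$. Lemma~\ref{lem:transfer} gives $C\ge0$. Moreover,
\[
C-\nu=(Z-\nu)+\tfrac12(\sigma-\Pi_\mu\sigma)+\tfrac12(\sigma'-\Pi_{\mu'}\sigma').
\]
So $C-\nu$ is balanced, and $|\Phi_{C-\nu}|\le4\rho\le d/n^2$ on $[1,e^2]$. Outside this interval, $\Phi_{C-\nu}$ vanishes. The bound on $G_{C-\nu}$ follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}

\emph{Pieces.} For an interval $I$ of width $w_I$, let $I^*$ be $I$ extended by $w_I$ on each side. We cover the support of $A$ by $\tO(1)$ disjoint closed intervals, called pieces, with grid endpoints and width at most $1$. They will satisfy, for all $y$,
\begin{equation}\label{eq:pieces}
\sum_{I:\,w_I>0}A(I)\one_{I^*}(y)\le\kappa U_A(y),\qquad
\sum_Iw_IA(I)\one_{I^*}(y)\le\kappa V_A(y).
\end{equation}
Mark $m_A$. From a mark $x$ with $T_A(x)>0$, move right to the first grid point $x'$ with $T_A(x')<T_A(x)/(1+\kappa)$, and mark it. The open gap $(x,x')$ has mass at most $\kappa T_A(y)=\kappa U_A(y)$ for every $y$ in it. Proceed symmetrically to the left of $m_A$. By regularity, there are $O(\Lambda^2/\kappa)$ marks, and each gap has length $O(\Lambda^4)$.

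Each mark is a piece. Split the grid points of each gap into pieces whose width is at most $1$, and at most half their distance from the ends of the gap. Letting the widths grow geometrically from both ends gives $O(\Lambda^4)$ pieces per gap. Each $I^*$ lies inside its gap, at distance at least $w_I$ from $m_A$. This proves \eqref{eq:pieces}. Binary search on $F_A$ finds the pieces with $\tO(1)$ evaluations. Split $B$ in the same way.

\emph{One pair of pieces.} For pieces $I$ of $A$ and $J$ of $B$, both of positive mass, put $\nu_{IJ}=A|_I*B|_J$. We draw a nonnegative measure $C_{IJ}$ on $\tO(n)$ points of its support, such that $C_{IJ}-\nu_{IJ}$ is balanced and
\begin{equation}\label{eq:pair}
|G_{C_{IJ}-\nu_{IJ}}|\le n^{-2}A(I)B(J)(w_I+w_J).
\end{equation}
For listed inputs, translate and normalize the two pieces and apply Lemma~\ref{lem:core}.

For $A=A_i$ and $B=0$, cut $I$ at its $n$-quantiles and at $n$ equally spaced points. This gives $O(n)$ cells, each of which is a single point, or has mass at most $A(I)/n$ and width at most $w_I/n$. Keep any cell with only one atom. In the other cells we use the classical representation of a distribution as a mixture of two-point distributions with the same mean; see \cite{Pin09}.

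Normalize the cell, and let $\bar u$ be its mean on the $u$-axis. Let $\alpha_-,\alpha_+$ be its restrictions to $u<\bar u$ and $u\ge\bar u$, and let $s$ be its spread. Draw $(u_-,u_+)$ with probability $(u_+-u_-)\alpha_-(u_-)\alpha_+(u_+)/s$. Give these two points the fractions
\[
\frac{u_+-\bar u}{u_+-u_-}\qquad\text{and}\qquad\frac{\bar u-u_-}{u_+-u_-}
\]
of the mass of the cell. This preserves mass and mean, and summing over either point shows that it is unbiased. Since $u_+-u_-=(u_+-\bar u)+(\bar u-u_-)$, the pair is drawn from a mixture of two product distributions. Their marginals can be sampled by binary search using Lemma~\ref{lem:grid}. The error in $G$ is confined to the cell and is at most its mass times its width. This gives \eqref{eq:pair}.

\emph{Summing.} Return $C=\sum_{I,J}C_{IJ}$, using independent coins for different pairs. Success means that all calls to Lemma~\ref{lem:core} succeed. The claims on time, support, probability and bias follow at once.

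The pair $(I,J)$ causes no error outside $I+J$, and none at all if $w_I=w_J=0$. On $I+J$, its error in $T$ is at most $A(I)B(J)$. If $w_I\ge w_J$, then $x\in I+J$ and $B\in J$ imply $x-B\in I^*$, so
\[
B(J)\one_{I+J}(x)\le\E[\one_{B\in J}\one_{I^*}(x-B)].
\]
By \eqref{eq:pieces} and \eqref{eq:pair}, the pairs with $w_I\ge w_J$ contribute at most $\kappa\,\E U_A(x-B)$ to the error in $T$, and at most $2\kappa n^{-2}\E V_A(x-B)$ to the error in $G$. The other pairs are symmetric. This proves \eqref{eq:R2} and the first inequality in \eqref{eq:R1}. The second follows from concavity of the minimum.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

During stage $\ell$ of \textsf{RandomCompose}, define the \emph{total} to be the independent sum of $2^\ell$ copies of each active variable and $(k_i\bmod2^\ell)$ copies of each $A_i$. At the start of the stage, the active variables are two copies of $W$ and the $A_i$ for which bit $\ell$ of $k_i$ is $1$. Each round replaces its inputs by its outputs. The total is initially $A_{\rm all}$, is unchanged by passing to the next stage, and is finally $W$. Supports never grow, so all the sums that occur are grid variables. There are $O(\Lambda^2)$ rounds.

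\emph{Accuracy.} Pruning moves a distribution by $\negl$ in total variation, and multiplies $F$ and $T$ by at most $1+\negl$. By \eqref{eq:R1} and Lemma~\ref{lem:facts}(b,c), a successful round multiplies $\Gamma$ of the total by at most $1+5\kappa$, whether measured before or after pruning. This quantity starts at most $1/2$, so it stays at most $1$. In particular, the inputs of every round are regular.

Apply Lemma~\ref{lem:round} to each round, conditioned on the past. With probability $1-\negl$, its conclusion holds in all rounds. By Lemma~\ref{lem:copies} with $q=2^\ell$, the totals before and after a round are related by $\approx_{O(\eta\Lambda^9),\negl}$. Since $O(\eta\Lambda^{11})\le\ee$, we obtain $A_{\rm all}\approx_{\ee,\negl}W$. With Lemma~\ref{lem:grid}, this gives
\[
\delta_M(\eps+\ee)-\de/4\le D_W(\eps)\le\delta_M(\eps-\ee)+\de/4\qquad(\eps\le\Lambda).
\]
The pair $(\widetilde X,\tY)$ is a pair of PRVs by construction, and
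\[
\delta_{\tY}(\eps)=D_{\widetilde X}(\eps)=\max\{0,D_W(\min(\eps,\Lambda))\}.
\]
So $\delta_{\tY}$ satisfies the same two inequalities for $\eps\le\Lambda$. For $\eps>\Lambda$, condition \eqref{eq:L} gives $0\le\delta_{\tY}(\eps)\le\de/2$ and $\delta_M(\eps+\ee)\le\de/4$. Thus both inequalities hold for all $\eps$ with $\de$ in place of $\de/4$. Shifting $\eps$ gives \eqref{eq:goal}.

\emph{Running time.} A round has at most $b+2$ pairs. Its ranks are found by $\tO(b)$ binary searches and sorting. By \eqref{eq:ranks}, the values of $n$ that it uses sum to
\[
\sum_j\big\lceil\eta^{-1/2}r_j^{-1/4}\big\rceil=\tO\big(b+b^{3/4}/\sqrt{\ee}\big).
\]
The output of \textsf{Reduce} has $\tO(n)$ atoms whatever the size of its input. So the same bound holds for the size of every list and for the time of every round, and the final $W$ has $\tO(\ee^{-1/2})$ atoms. The number $c$ is found by one scan of these atoms. Aborting the algorithm when it exceeds this time bound makes the bound hold on every run.\qed

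\end{document}
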